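# High-dimensional dynamics of generalization error from a single memory equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main result of Advani and Saxe (2017), the formula for the generalization error of a linear network trained by gradient descent when the numbers of examples and weights grow in proportion. The usual proof diagonalizes the dynamics and then invokes the Marchenko–Pastur theorem, which contains all of the probabilistic difficulty. We work directly with the dynamics. At every network size, the response of a weight to a perturbation obeys an exact scalar equation with memory. The memory kernels of all weights are close to one common function, and Gronwall's inequality then gives the limit. The argument uses no resolvents, no complex variables and no limit theorem from random matrix theory. It yields almost sure convergence at every sampling ratio, covers the training error, and extends to i.i.d. inputs with only a finite variance.

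## 1. Introduction

Large neural networks often generalize well from few examples, and the simplest setting in which this can be understood exactly is that of a linear student learning from a noisy linear teacher (LeCun, Kanter, and Solla, 1991; Krogh and Hertz, 1992; Sollich, 1994). Advani and Saxe (2017) expressed the whole time course of its generalization error as an integral against the Marchenko–Pastur distribution. This formula, their equation (15), underlies their account of overtraining, early stopping and weight initialization. How much random matrix theory does it really need? Can it be obtained from the learning dynamics alone?

The original derivation, like the rigorous treatment of Ali, Kolter, and Tibshirani (2019), writes the error as a sum over eigenvalues and then quotes the theorem of Marchenko and Pastur (1967). A complete proof along these lines must include a proof of that theorem. This can be done by counting walks (see e.g. Sodin, 2007) or by the Stieltjes transform, for which the shortest argument we know is that of Yaskov (2016). In this paper we bypass the theorem.

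First, in Section 2, we treat the Gaussian model of Advani and Saxe. The generalization and training errors are both determined by one response function $R(t)$. We show that $R$ nearly solves a convolution equation, that the Laplace transform of the Marchenko–Pastur distribution solves it exactly, and that the two must therefore be close. The only probabilistic estimate is the fourth moment of a sum of independent variables. Next, in Section 3, we remove the Gaussian assumption on the inputs.

The idea of isolating one variable and treating the others as a memory is old. It underlies the projection formalism (Zwanzig, 1960; Mori, 1965) and the cavity method (Mézard, Parisi, and Virasoro, 1987). The closest earlier work is that of Bordelon and Pehlevan (2026, Section 4), who derive response equations for this model, at a physics level of rigor, by adding first a feature and then an example, and solve them by Fourier transform. Celentano, Cheng, and Montanari (2021) prove dynamical mean-field equations for a much wider class of flows. Lytova and Pastur (2009) use convolution equations for matrix exponentials to study spectral fluctuations. Our exact identity (7) is the time-domain form of the familiar Schur complement formula. What we add is the observation that, if one stays in the time domain, a single exact cavity step closes the equations and makes the error analysis almost immediate.

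## 2. Learning dynamics of a linear student

The $P$ training inputs are the columns of $X\in\mathbb R^{N\times P}$, whose entries are independent Gaussians of mean zero and variance $1/N$. A teacher $\bar w\in\mathbb R^{1\times N}$ supplies noisy labels, and the student $w(t)$ follows gradient descent in continuous time:

$$
y=\bar wX+\epsilon,\qquad \tau\dot w=(y-wX)X^T. \tag{1}
$$

The entries of $\bar w$, $w(0)$ and $\epsilon$ are independent of one another and of $X$. They have mean zero and variances $\sigma_w^2$, $(\sigma_w^0)^2$ and $\sigma_\epsilon^2$ respectively, and need not be Gaussian. We put $\sigma^2=\sigma_w^2+(\sigma_w^0)^2$. The mean squared errors on a fresh example and on the training set are

$$
E_g(t)=\frac1N\left\langle\|w(t)-\bar w\|^2\right\rangle+\sigma_\epsilon^2,
\qquad
E_{\rm tr}(t)=\frac1P\left\langle\|y-w(t)X\|^2\right\rangle. \tag{2}
$$

The brackets average over $\bar w$, $w(0)$ and $\epsilon$, so both errors still depend on $X$. We write $\mathbb E$ for the average over $X$.

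Let $N\to\infty$ with $\alpha_N=P/N\to\alpha\in(0,\infty)$. Our goal is to prove the limits (15) and (16) below. Both will hold **almost surely, uniformly on bounded time intervals, and also in $L^1$ at each time**. They therefore describe a typical set of inputs as well as the average over inputs.

We set $\tau=1$ until the final formulas, and write $(a*b)(t)=\int_0^t a(t-t')\,b(t')\,dt'$.

### 2.1 Reduction to a response function

Let $A=XX^T$ and $B=X^TX$, and define

$$
R(t)=\frac1N\operatorname{tr}e^{-tA},\qquad
S(t)=\frac1N\operatorname{tr}e^{-tB}=R(t)+\alpha_N-1. \tag{3}
$$

The last equality holds because $\operatorname{tr}A^n=\operatorname{tr}B^n$ for $n\ge1$. The solution of (1) is

$$
w(t)-\bar w=(w(0)-\bar w)e^{-tA}+\epsilon X^TJ,\qquad J=\int_0^te^{-t'A}\,dt'.
$$

The two terms are uncorrelated, and the second has mean squared norm $\sigma_\epsilon^2\operatorname{tr}(AJ^2)$. Since $AJ=I-e^{-tA}$, we obtain

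$$
E_g(t)=\sigma^2R(2t)+\sigma_\epsilon^2\int_0^t\big[R(t')-R(t+t')\big]\,dt'+\sigma_\epsilon^2. \tag{4}
$$

Ali, Kolter, and Tibshirani (2019) give a similar expression for the limiting risk. The residual $y-w(t)X$ equals $(y-w(0)X)e^{-tB}$, and its initial value has covariance $\sigma^2B+\sigma_\epsilon^2I$. Hence

$$
E_{\rm tr}(t)=\frac1{\alpha_N}\big[-\sigma^2R'(2t)+\sigma_\epsilon^2S(2t)\big]. \tag{5}
$$

It remains to find the limit of $R$.

### 2.2 An exact memory equation for each weight

Displace weight $i$ by one unit at time zero. At time $t$ the displacement is $d(t)=e_ie^{-tA}$, where $e_i$ is the $i$th coordinate row vector. The part remaining on weight $i$ is $R_i(t)=(e^{-tA})_{ii}\in[0,1]$, and $R$ is the average of the $R_i$.

Let $x_i$ be the $i$th row of $X$, and split

$$
B=B_i+x_i^Tx_i,\qquad B_i=\sum_{j\ne i}x_j^Tx_j.
$$

We follow the accumulated change in the network's outputs, $h(t)=\int_0^td(t')X\,dt'$. Integrating $\dot d=-dXX^T$ gives $d=e_i-hX^T$, so that

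$$
R_i=1-hx_i^T,\qquad \dot h=dX=x_i-hB=R_i\,x_i-hB_i. \tag{6}
$$

Since $h(0)=0$, the second equation has the solution $h(t)=\int_0^tR_i(t')\,x_ie^{-(t-t')B_i}\,dt'$. Substituting it into the first yields

$$
R_i+k_i*R_i=1,\qquad k_i(t)=x_i\,e^{-tB_i}x_i^T. \tag{7}
$$

This identity holds for every matrix $X$. All of the other weights act on weight $i$ through the scalar kernel $k_i$.

### 2.3 Concentration of the memory kernel

Each $k_i$ is close to $S$, for two reasons. First, $x_i$ is independent of $B_i$. Condition on $B_i$, and let $m_\mu\in[0,1]$ be the eigenvalues of $e^{-tB_i}$. In the corresponding eigenbasis,

$$
Nk_i(t)-\operatorname{tr}e^{-tB_i}=\sum_{\mu=1}^Pm_\mu(\xi_\mu^2-1),
$$

where the $\xi_\mu$ are independent standard Gaussians. The variable $\xi_\mu^2-1$ has mean $0$, variance $2$ and fourth moment $60$. The fourth moment of the sum is therefore at most $60P+12P(P-1)\le(3\sqrt P)^4$.

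Second, one row hardly affects the trace:

$$
0\le\operatorname{tr}e^{-tB_i}-\operatorname{tr}e^{-tB}\le1. \tag{8}
$$

Indeed, $B-B_i$ is positive semidefinite of rank at most one, so the eigenvalues $b_\mu$ of $B_i$ and $b'_\mu$ of $B$ interlace: $0\le b_1\le b_1'\le b_2\le\dots\le b_P'$. The difference in (8) is thus an alternating sum of nonincreasing terms in $[0,1]$.

Together these bounds give $\|k_i(t)-S(t)\|_{L^4}\le4\sqrt P/N$ for every $i$ and $t\geq 0$. Now fix $T>0$ and average (7) over $i$. Since $0\le R_i\le1$, on $[0,T]$ we have

$$
|R+S*R-1|\le\eta_N,\qquad
\eta_N=\frac1N\sum_{i=1}^N\int_0^T|k_i(t)-S(t)|\,dt. \tag{9}
$$

By the triangle inequality in $L^4$, $\mathbb E\,\eta_N^4\le(4T\sqrt P/N)^4=O(N^{-2})$. Hence $\sum_N\eta_N^4$ has finite mean, and $\eta_N\to0$ almost surely.

### 2.4 Solution in the high-dimensional limit

Equations (3) and (9) point to the limiting equation

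$$
r+s*r=1,\qquad s=r+\alpha-1. \tag{10}
$$

We check that it is solved by $r(t)=\int e^{-\lambda t}\rho^{\rm MP}(\lambda)\,d\lambda$, where $\rho^{\rm MP}$ is the probability distribution

$$
\rho^{\rm MP}(\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\lambda}\,\mathbf 1_{[\lambda_-,\lambda_+]}(\lambda)+(1-\alpha)_+\,\delta(\lambda),
\qquad \lambda_\pm=(1\pm\sqrt\alpha)^2. \tag{11}
$$

Put $f=-r'$. The substitution $\lambda=1+\alpha+\sqrt\alpha\,v$ gives

$$
f(t)=\alpha e^{-(1+\alpha)t}g(t),\qquad
g(t)=\int_{-2}^2e^{-\sqrt\alpha\,vt}\,\frac{\sqrt{4-v^2}}{2\pi}\,dv=\sum_{n\ge0}C_n\alpha^n\frac{t^{2n}}{(2n)!}. \tag{12}
$$

Here the $C_n$ are the Catalan numbers, which satisfy $C_{n+1}=\sum_{j=0}^nC_jC_{n-j}$ (see Appendix A). Because $\frac{t^a}{a!}*\frac{t^b}{b!}=\frac{t^{a+b+1}}{(a+b+1)!}$, this recursion says that $g'=\alpha\,g*g$, or equivalently

$$
f'=-(1+\alpha)f+f*f. \tag{13}
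$$

Now let $\Phi=r+s*r-1$. Using $r(0)=1$, $s(0)=\alpha$ and $r'=s'=-f$, we find

$$
\Phi'=-f+\alpha r-f*r,\qquad \Phi''=-f'-(1+\alpha)f+f*f=0.
$$

Also $\Phi(0)=0$, and $\Phi'(0)=0$ because $f(0)=\alpha$. Thus $\Phi=0$, which is (10).

To compare $R$ with $r$, let $\Delta=R-r$. Then $S-s=\Delta+\alpha_N-\alpha$, and by (10),

$$
R+S*R-1=\Delta+(S-s)*R+s*\Delta.
$$

We have $0\le R\le1$. We also have $0\le s\le\alpha$, since $(1-\alpha)_+\le r\le1$. So for $t\le T$, (9) implies

$$
|\Delta(t)|\le\eta_N+T|\alpha_N-\alpha|+(1+\alpha)\int_0^t|\Delta(t')|\,dt',
$$

and Gronwall's inequality yields

$$
\sup_{t\le T}|R(t)-r(t)|\le e^{(1+\alpha)T}\big(\eta_N+T|\alpha_N-\alpha|\big). \tag{14}
$$

Taking $T=1,2,\dots$, we conclude that with probability one, $R\to r$ uniformly on every bounded interval.

### 2.5 Generalization error dynamics

We may now replace $R$ by $r$ in (4). Using $\int_0^t(e^{-\lambda t'}-e^{-\lambda(t+t')})\,dt'=(1-e^{-\lambda t})^2/\lambda$ and restoring $\tau$, we arrive at the main result:

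$$
\boxed{\;E_g(t)\longrightarrow\int\rho^{\rm MP}(\lambda)\left[\sigma^2e^{-2\lambda t/\tau}+\frac{\sigma_\epsilon^2}{\lambda}\left(1-e^{-\lambda t/\tau}\right)^2\right]d\lambda+\sigma_\epsilon^2.\;} \tag{15}
$$

The second term in brackets is read as zero at $\lambda=0$. By (14), the convergence is almost sure and uniform on bounded intervals. It also holds in $L^1$, because (4) is bounded at each time by a constant independent of $X$ and $N$. Dividing by $\sigma_w^2$, with ${\rm SNR}=\sigma_w^2/\sigma_\epsilon^2$ and ${\rm INR}=(\sigma_w^0)^2/\sigma_w^2$, gives equation (15) of Advani and Saxe (2017).

We never divided by an eigenvalue of $XX^T$. For this reason neither the frozen subspace at $\alpha<1$ nor the vanishing eigengap at $\alpha=1$ needed separate treatment.

### 2.6 Training error dynamics

Expression (5) also involves $R'$. Since $R$ is convex, for $0<u<t$ we have

$$
\frac{R(t)-R(t-u)}u\le R'(t)\le\frac{R(t+u)-R(t)}u.
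$$

Letting $N\to\infty$ and then $u\to0$ shows that, almost surely, $R'(t)\to r'(t)$ for all $t>0$. At time zero, $-R'(0)=\|X\|_F^2/N$ has mean $\alpha_N$ and summable variance $2P/N^3$, so it tends almost surely to $\alpha=-r'(0)$.

The limit of (5) is therefore $[\sigma^2f(2t)+\sigma_\epsilon^2s(2t)]/\alpha$. In $s=r+\alpha-1$, the atom of $\rho^{\rm MP}$ combines with $\alpha-1$ to give $(\alpha-1)_+$. Thus

$$
\boxed{\;E_{\rm tr}(t)\longrightarrow\frac1\alpha\int_{\lambda>0}\rho^{\rm MP}(\lambda)\left(\lambda\sigma^2+\sigma_\epsilon^2\right)e^{-2\lambda t/\tau}\,d\lambda+\left(1-\frac1\alpha\right)\sigma_\epsilon^2\,\mathbf 1[\alpha>1].\;} \tag{16}
$$

The functions $E_{\rm tr}$ are monotone and their limit is continuous, so the convergence is uniform on bounded intervals. It holds in $L^1$ because $0\le E_{\rm tr}(t)\le\sigma^2\|X\|_F^2/P+\sigma_\epsilon^2$. This bound is uniformly integrable, being an average of variables with one fixed integrable distribution.

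This is equation (27) of Advani and Saxe (2017). The integral there must be read over $\lambda>0$, as written here, in agreement with their observation that the training error decays to zero when $\alpha<1$.

## 3. Learning dynamics with non-Gaussian inputs

Advani and Saxe note that their predictions extend to i.i.d. inputs with sub-exponential tails. In fact a finite variance is enough, as is known from the general Marchenko–Pastur theorem, and the argument above reaches this case too. Let $X_{i\mu}=\xi_{i\mu}/\sqrt N$, where $(\xi_{i\mu})_{i,\mu\ge1}$ is an i.i.d. array with mean zero and variance one. Equations (3)–(14) are deterministic, so only the probabilistic estimates need to change.

We use the standard splitting of a quadratic form (cf. Yaskov, 2016, Proposition 2.1). With $M=e^{-tB_i}$,

$$
Nk_i(t)-\operatorname{tr}M=\sum_{\mu\ne\nu}M_{\mu\nu}\xi_{i\mu}\xi_{i\nu}+\sum_\mu M_{\mu\mu}(\xi_{i\mu}^2-1).
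$$

Given $M$, the first sum has second moment at most $2\operatorname{tr}M^2\le2P$. In the second sum, split $\xi^2$ according to whether $|\xi|\le L$, and center both parts. The bounded part has variance at most $L^2$. Together with (8), this gives

$$
\mathbb E|k_i(t)-S(t)|\le\frac{1+(\sqrt2+L)\sqrt P}N+2\alpha_N\,\mathbb E\big[\xi^2\,\mathbf 1_{|\xi|>L}\big]. \tag{17}
$$

Letting $N\to\infty$ and then $L\to\infty$ shows that $\mathbb E\,\eta_N\to0$. By (14), $R(t)\to r(t)$ in $L^1$.

For almost sure convergence we use, as in Guntuboyina and Leeb (2009), the bounded differences inequality (McDiarmid, 1989). It states that if a function $F$ of $N$ independent variables changes by at most $c$ when any one of them is replaced, then $\Pr(|F-\mathbb EF|\ge u)\le2e^{-2u^2/(Nc^2)}$. By (3) and (8), this applies to $R(t)$ as a function of the rows of $X$, with $c=1/N$. The Borel–Cantelli lemma gives $R(t)\to r(t)$ almost surely at all rational times, and monotonicity makes the convergence uniform on bounded intervals.

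Finally, $\|X\|_F^2/N\to\alpha$ almost surely. To see this, apply the strong law of large numbers to the nested $N\times\lfloor\beta N\rfloor$ blocks of the array, for rational $\beta$ on either side of $\alpha$. The remaining steps of Sections 2.5 and 2.6 are unchanged, so (15) and (16) hold in the same senses as before.

## 4. Discussion

The learning curves of a linear student follow from one exact identity, one moment bound and Gronwall's inequality. If the Marchenko–Pastur theorem is taken for granted, the original derivation is already short. The simplification here concerns the complete proof, and is best seen against the original derivation combined with Yaskov (2016).

Both arguments remove one vector, estimate a quadratic form and control a rank-one change in a trace. The resolvent argument then needs several further steps: lower bounds on complex denominators, a martingale estimate to replace the random trace by its mean, a compactness argument to select the correct root of a quadratic, and the Stieltjes continuity theorem to return to eigenvalues. None of these appears in Section 2. Equation (7) has no denominator. The bound (14) holds for each realization of $X$, so it gives concentration and the value of the limit together. A causal equation has only one solution, so there is no root to select. And $R$ is the quantity that enters the errors, so there is no transform to invert. The Catalan recursion takes the place of evaluating the Stieltjes transform of $\rho^{\rm MP}$. An outside concentration inequality is used only in Section 3, for almost sure convergence under a bare variance assumption.

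For Gaussian inputs one can also reach the Marchenko–Pastur law through a bidiagonal matrix model (Silverstein, 1985; Dumitriu and Edelman, 2002). That reduction depends on rotational invariance, whereas (7) holds for any inputs.

Like the formulas of Advani and Saxe, our limits take the network size to infinity before the training time. We have not revisited their separate analyses of deep linear and nonlinear networks.

## Appendix A. Catalan numbers and normalization

For completeness we recall the classical calculus facts used in Section 2.4. The odd moments of the semicircle density vanish. Setting $v=2\cos\theta$ and using $\frac1\pi\int_0^\pi(2\cos\theta)^{2n}d\theta=\binom{2n}n$, the even moments are

$$
\int_{-2}^2v^{2n}\frac{\sqrt{4-v^2}}{2\pi}\,dv=2\binom{2n}n-\frac12\binom{2n+2}{n+1}=\frac1{n+1}\binom{2n}n=C_n.
$$

In particular $C_n\le4^n$, which justifies the termwise operations on (12). By the binomial series, $c(z)=\sum_nC_nz^n=(1-\sqrt{1-4z})/(2z)$ for $0<z\le1/4$. Thus $c=1+zc^2$, which is the Catalan recursion.

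The same series confirms that (11) has total mass one. Symmetrizing in $v$ and expanding in a geometric series, the continuous part has mass

$$
\int_{-2}^2\frac{\alpha}{1+\alpha+\sqrt\alpha\,v}\,\frac{\sqrt{4-v^2}}{2\pi}\,dv
=\frac\alpha{1+\alpha}\,c\!\left(\frac\alpha{(1+\alpha)^2}\right)=\min(1,\alpha).
$$
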